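# Deciding the Safety of States Depth-First: An $n^{3/2}\log n$ Algorithm and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing a learned policy in a non-deterministic planning task requires deciding whether given states are safe. Two recent algorithms for this, TarjanSafe and iPI, are *depth-first*: they only generate successors of the state on top of their stack, so they must recognise other states but need not store them. Their worst cases are exponential and quadratic, whereas linear time is possible if all visited states are stored. We determine what the depth-first restriction costs. Assume bounded branching and a black-box successor generator, and let $n$ count the states reachable when actions are tried in a given order up to the first safe one. We give a deterministic depth-first algorithm with the best case of iPI and a worst case of $O(n^{3/2}\log n)$. We prove that every depth-first algorithm, even a randomised one, needs $\Omega(n^{3/2}/\log^2 n)$ generator calls. More generally, suppose $M$ states can be stored in full, for $M$ between a multiple of $\log n$ and $n$, and other memory is unlimited. Then the optimal worst case is $\min\{n^{3/2},n^2/M\}$ up to logarithmic factors.

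## 1 Introduction

Learned action policies need to be tested before they are trusted. Jain et al. (2025) do this in fully observable non-deterministic (FOND) planning by locating the steps where a policy moves from a **safe** state, where failure can still be avoided, to an unsafe one. They decide safety with an algorithm called TarjanSafe. Schmalz and Jain (2026), henceforth SJ, show that TarjanSafe can take exponential time. They replace it with iPI, a policy iteration with the same best case and a quadratic worst case. Their linear-time algorithm Prop-$\mathcal U$ works backwards from all fail states and runs out of memory.

Linear time does not require such a global view. The local algorithm of Liu and Smolka (1998), applied to games by Cassez et al. (2005), explores forwards on demand. However, it resumes work at arbitrary earlier states, and so it stores them all. TarjanSafe and iPI only expand the top of their stack, as do the repeated searches of Fernandez and Mounier (1991) and Bonet and Geffner (2005). For all other states a short fingerprint is enough. This matters when states are large, as simulator snapshots are. *How fast can safety be decided by an algorithm of this kind?*

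In this paper, we show that the answer is neither linear nor quadratic. With bounded branching and a black-box generator, it is $n^{3/2}$ up to logarithmic factors, where $n$ is the size of the region within which TarjanSafe and iPI search. Our algorithm lookPI looks at least $r$ steps ahead in its $r$-th pass, which forces that pass to find $r$ unsafe states or be the last. Our lower bound holds even on tasks whose search region is within a constant factor of the smallest safe policy, whenever one exists. SJ show by example that iPI needs more than one pass. Our bound shows that every depth-first algorithm with passes of linear cost needs $\Omega(\sqrt n/\log^2 n)$ of them. Both results extend to algorithms that store $M$ states of their choice. In the worst case, storing $\sqrt n$ states gains at most logarithmic factors over storing $O(\log n)$.

Our contributions are: a subquadratic depth-first algorithm for deciding safety, a nearly matching lower bound, and the resulting trade-off between runtime and stored states.

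## 2 Background

We use SJ's **state-avoiding tasks**. Such a task has

- a finite set $S$ of states, with fail states $S_f\subseteq S$ and an initial state $s_I\notin S_f$,
- a non-empty, ordered list $A(s)$ of actions for each state $s$,
- a non-empty list $\mathcal T(s,a)$ of at most $b$ outcomes for each $a\in A(s)$.

A policy chooses one action per state. A state is **safe** if some policy never reaches $S_f$ from it, and an action is safe if all its outcomes are. Thus a non-fail state is safe iff it has a safe action. We write $|\pi|$ for the number of states that policy $\pi$ reaches from $s_I$, and $\pi_{\text{min-safe}}$ for a safe policy that minimises this number.

The **relevant** actions of a non-fail state are those up to and including its first safe action, or all its actions if none is safe. Fail states have no relevant actions. The **search region** $\mathcal R$ consists of the states reachable from $s_I$ by relevant actions. TarjanSafe and iPI stay inside $\mathcal R$, since they try an action only after proving the earlier ones unsafe. They need not visit all of it.

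We let $n=|\mathcal R|$, and let $m$ and $u$ be the numbers of relevant actions and of unsafe states in $\mathcal R$. We put $\lambda=\log(2+m/n)$, with logarithms to base 2. Tasks with $b=O(1)$ and $m=O(n)$ are called **sparse**. Measuring against $\mathcal R$ is essential. If we could afford time linear in the whole reachable space, one traversal could record every transition and then run Prop-$\mathcal U$.

Algorithms access the task through a generator. A **call** takes a full state, an action index and an outcome index, and returns that outcome in full. It also reports the action's number of outcomes, whether the result is a fail state, how many actions the result has, and the result's **fingerprint**. A fingerprint is a word that identifies a state but cannot be passed to the generator. We assume that fingerprints do not collide. A call, a copy of a state and a table lookup each count as one step.

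- A **depth-first algorithm** holds full states only on a stack, initially $\langle s_I\rangle$. It may pop, or make a call on the top state and push the result.
- An **$M$-state algorithm** holds $s_I$ and at most $M$ other full states, and may make calls on any of them.

All other memory is unlimited in both models. Appendix A extends the lower bound to algorithms that are restricted only in their total number of bits.

Fingerprints are the hash compaction of Wolper and Leroy (1993). Rebuilding states by replay from cached ones is the basis of the ComBack method for state-space enumeration (Westergaard et al. 2007; Evangelista, Westergaard, and Kristensen 2009). The $M$-state model resembles the jumping automata of Cook and Rackoff (1980), and lies between online and local simulator access (Yin et al. 2022).

## 3 Algorithms

We first confirm that iPI is quadratic. Then we describe the bookkeeping shared by our algorithms, introduce lookPI, and turn to $M$-state algorithms. Table 1 summarises the bounds.

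| Algorithm | Full states held | Worst case |
|---|---|---|
| TarjanSafe (see SJ) | stack | $2^{\Omega(n)}$ |
| iPI (SJ; Thm. 1) | stack | $\Theta(n^2)$ |
| lookPI (Thm. 4) | stack | $O(n^{3/2}\log n)$ |
| any (Cor. 2) | stack | $\Omega(n^{3/2}/\log^2 n)$ |
| Liu and Smolka | $n$ | $\Theta(n)$ |
| lookPI (Cor. 1) | $O(\log n)$ | $O(n^{3/2}\log^2 n)$ |
| Thm. 5 | $M\ge3$ | $O(n+n^2/M)$ |
| any (Sec. 4) | $M$ | $\Omega(\min\{n^{3/2}/\log^2 n,\ n^2/(M\log^3 n)\})$ |

*Table 1: Worst-case runtimes on sparse tasks.*

### 3.1 Policy Iteration (iPI)

Each pass of iPI is a depth-first search from $s_I$ that tries actions in order. A state already seen in the pass counts as safe unless it is labelled unsafe. A state is labelled unsafe once each of its actions has an unsafe outcome. SJ bound the runtime by $O(bmn)$, and this is attained on sparse tasks.

**Theorem 1.** *iPI has a worst-case runtime of $\Omega(n^2)$ on sparse tasks.*

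*Proof.* Let $x_0$ be a fail state, and let the $i$-th action of $s_I$ lead to $x_i$, for $1\le i\le k$. State $x_i$ has one action, with outcomes $x_{i+1}$ (omitted for $i=k$) and $y_i$. State $y_i$ has one action, leading to $x_{i-1}$. Then $n=2k+2$ and $m=3k$.

Pass $i$ descends through $x_i,\dots,x_k$. For $j>i$, state $y_j$ finds $x_{j-1}$ seen and unlabelled, so only $y_i$ and $x_i$ are labelled. If $i<k$, the next action of $s_I$ leads to the seen state $x_{i+1}$ and the pass ends. The total is $\Omega(k^2)$. ∎

### 3.2 Local Unsafety Propagation

Our bookkeeping is that of Liu and Smolka, carried out on fingerprints and with actions generated in batches.

Each **active** state $s$ has a label $V(s)$, a current action $\pi(s)$, and a prefix of $A(s)$ whose outcomes have been **recorded**. Activating $s$ sets $V(s)=1$ if $s\in S_f$ and $V(s)=0$ otherwise. It makes the first action current and records nothing. Initially only $s_I$ is active. An active state with label 0 is **settled** if $\pi(s)$ is recorded, and **pending** otherwise. Two rules apply to a settled state $s$:

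1. Activate all inactive outcomes of $\pi(s)$.
2. If all outcomes of $\pi(s)$ are active and one has label 1, then $s$ **abandons** $\pi(s)$. Its next action becomes current, or $V(s)\gets1$ if there is none.

The rules need no calls. To **serve** a pending state, we must hold it in full. If $i$ of its actions are recorded, we record the next $\max\{1,i\}$, or all that remain if there are fewer. We then apply the rules, one at a time, until nothing changes.

**Lemma 1.** *In whatever order pending states are served:*

*(a) only unsafe states get label 1, only unsafe actions are abandoned, and all active states lie in $\mathcal R$;*

*(b) there are $O(n\lambda)$ serves, and they take $O(bm)$ time in total, including the rules;*

*(c) if a set $P$ of settled states contains $s_I$ and all outcomes of $\pi(s)$ for every $s\in P$, then $\pi$ is safe from $s_I$.*

*Proof.* The first two claims of (a) follow by induction on rule applications. Hence current actions are always relevant, which gives the third.

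For (b), let $s$ have $m_s\ge1$ relevant actions. It is served only while fewer than $m_s$ actions are recorded. So it is served at most $2+\log m_s$ times, and fewer than $2m_s$ of its actions are ever recorded. By concavity, there are $O(n\lambda)$ serves. To implement the rules, put $s$ on a waiting list at each outcome whenever it settles on an action. Scan a state's list once, when the state gets label 1. This costs $O(b)$ per relevant action.

For (c), $\pi$ never leaves $P$, and $P$ contains no fail state. ∎

When nothing is pending, either $V(s_I)=1$ or (c) applies to the set of all settled states. Storing every active state therefore gives runtime $O(bm)$. With fewer stored states, the only difficulty is travelling to the pending ones.

### 3.3 Lookahead Policy Iteration (lookPI)

Like iPI, lookPI (Algorithm 1) repeatedly traverses the current policy. Before it moves on from a state $p$, it grows a ball $X$ around $p$ and serves all pending states in it. These are cheap to reach from $p$. It then **marks** a core of the ball that lies $r$ layers inside the boundary. Growing until the core is at least half of the ball is the region-growing idea of Awerbuch and Peleg (1990). Here the policy graph changes while the ball grows.

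```
Algorithm 1: Lookahead Policy Iteration

Function lookPI
 1   activate s_I
 2   for r = 0, 1, 2, ...                        // pass r
 3       seen ← ∅;  marked ← ∅
 4       Visit(s_I)
 5       if V(s_I) = 1, or no state abandoned an action
            while marked in this pass
 6           return V(s_I)

Function Visit(s)                                // s is on top of the stack
 7   add s to seen
 8   if s ∉ marked then Look(s)
 9   if s is settled
10       a ← π(s)
11       for s' ∈ T(s,a): if s' ∉ seen then push s'; Visit(s'); pop

Function Look(p)                                 // p is on top of the stack
12   X ← {p};  Settle()
13   repeat
14       C ← X
15       do r times
16           X ← X ∪ {unmarked outcomes of π(s) : s ∈ X settled}
17           Settle()
18   until |X| ≤ 2|C|
19   add C to marked

Function Settle()
20   while some s ∈ X is pending
21       push the tree path from p to s;  serve s;  pop back to p
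```

Line 16 adds a single layer. Each added state remembers one transition that caused its addition, and these transitions form the tree used in line 21.

**Lemma 2.** *If some state abandons an action while marked in pass $r$, then at least $r$ states change their label to 1 in that pass.*

*Proof.* Let $v$ be the first state to do so, at time $e$. Consider the call to Look that marked $v$, and the last iteration of its repeat loop. Let $X_0=C$, and let $t_0$ be the time at which this iteration starts. For $1\le j\le r$, let $t_j$ be the time at which its $j$-th execution of line 17 ends, and let $X_j$ be the ball at that time. Then
$$v\in X_0\subseteq\dots\subseteq X_r,\qquad t_0\le\dots\le t_r<e.$$
At time $t_j$, no state of $X_j$ is pending and no rule can change anything.

Fix $j<r$. Let $s$ be the first state of $X_j$ to abandon an action after $t_j$. Since $v\in X_j$, this happens at a time $e'\le e$. At $t_j$, state $s$ was settled on that action, and all its outcomes were active with label 0. One of them, $y_j$, has label 1 just before $e'$. A label changes only when its state abandons its last action. So $y_j$ abandoned an action strictly between $t_j$ and $e'$.

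By the choice of $s$, we have $y_j\notin X_j$. By the choice of $v$, state $y_j$ was unmarked at $t_j$. Hence the next execution of line 16 added it, and $y_j\in X_{j+1}\setminus X_j$. The states $y_0,\dots,y_{r-1}$ are therefore distinct. ∎

**Theorem 2.** *lookPI stops after at most $2+\sqrt{2u}$ passes. It returns 0 if $s_I$ is safe and 1 otherwise.*

*Proof.* Suppose pass $r$ is started. By Lemma 2, the earlier passes labelled at least $r(r-1)/2$ unsafe states of $\mathcal R$. Thus $r\le1+\sqrt{2u}$.

The answer 1 is correct by Lemma 1(a). Suppose the answer is 0. No state is pending when it is marked, and in the last pass its label and action never change afterwards. Every seen state is marked before line 9. Let $P$ be the set of seen states that are settled at the end, so $s_I\in P$. For $s\in P$, line 11 used the final action $\pi(s)$. Its outcomes are therefore seen and not pending. They have label 0, because rule 2 does not apply. So they lie in $P$, and Lemma 1(c) applies. ∎

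For bounded $b$, lookPI keeps the best case $\Theta(|\pi_{\text{min-safe}}|)$ of iPI.

**Theorem 3.** *If the policy $\pi_{\text{init}}$ that takes every first action is safe from $s_I$, then lookPI runs in time $O(b|\pi_{\text{init}}|)$.*

*Proof.* The search region is the set of states reached by $\pi_{\text{init}}$, and no action is abandoned. Pass 0 serves each state once, when it is visited, and is the last pass. ∎

**Theorem 4.** *lookPI has a worst-case runtime of $O\big(bm+n\sqrt u\,(b+\lambda\log n)\big)$. On sparse tasks this is $O(n^{3/2}\log n)$.*

*Proof.* Theorem 3 covers $u=0$, so let $u\ge1$. The serves themselves cost $O(bm)$.

Every iteration of the repeat loop except the last more than doubles $X$. So the tree has depth at most $r(1+\log n)=O(\sqrt u\log n)$. By Lemma 1(b), the walks in line 21 cost $O(n\lambda\sqrt u\log n)$ over the whole run.

It remains to count the work of traversing and growing. Visit costs $O(bn)$ per pass. In Look, keep $X$ as a list with $C$ as a prefix, and keep its pending states in a queue. Line 16 needs to scan $\pi(s)$ only once after $s$ joins $X$, and once after each later change of action. Scans of the second kind cost $O(bm)$ over the whole run. When line 16 adds nothing, the remaining repetitions of line 15 have no effect and are skipped. The rest of a call to Look thus costs $O(b|X|)=O(b|C|)$. The sets $C$ marked in one pass are disjoint, so this is $O(bn)$ per pass. There are $O(\sqrt u)$ passes. ∎

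### 3.4 Checkpoints

The stack itself need not be stored. The next lemma is standard checkpointing (Griewank 1992), arranged like the compressed stacks of Barba et al. (2015). We prove the form that we need.

**Lemma 3.** *Let $B\ge2$ be an integer. A depth-first algorithm that makes at most $T$ calls can be simulated with $O(Bh)$ full states and $O(Th)$ additional steps, where $h=1+\log_B T$.*

*Proof.* Keep the action and outcome indices along the stack in ordinary memory. We use a hierarchy of stacks. Level 0 is the original stack, and consecutive entries of level $i$ are $B^i$ transitions apart. Each level holds up to $2B$ top entries in full, in a buffer.

When a buffer reaches $2B$ entries, push its lowest entry onto the next level and drop its lowest $B$ entries. When a buffer empties and the next level is non-empty, pop that level and regenerate the $B$ dropped entries. On level $i$ this takes fewer than $B^{i+1}$ calls.

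Either event leaves $B$ entries in the buffer, so at most one in $B$ operations on a level causes an event. Level $i$ therefore receives at most $2T/B^i$ operations and costs $O(T)$ steps. There are $O(h)$ levels. ∎

Taking $B=2$ gives the following.

**Corollary 1.** *On sparse tasks, lookPI can be run with $O(\log n)$ full states in time $O(n^{3/2}\log^2n)$.*

When many states can be stored, it is better to spread them over the region.

**Theorem 5.** *For $M\ge3$, an $M$-state algorithm decides safety in time $O(bm+n\lambda\lceil n/M\rceil)$.*

*Proof.* The active states form a tree, in which a state's parent is the state that activated it. Call a state a *$d$-checkpoint* if its depth is a positive multiple of $d$ and it has a descendant $d$ levels below. The paths to these descendants are edge-disjoint, so there are at most $n/d$ checkpoints. Every active state is fewer than $2d$ levels below a checkpoint or $s_I$.

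Start with $d=1$ and store all $d$-checkpoints. A new one is generated by $d$ calls from the stored state above it. If there would be more than $M-2$, double $d$. Every $2d$-checkpoint is a $d$-checkpoint, so doubling only discards states. We always have $d=O(\lceil n/M\rceil)$. Maintenance costs $O(nd)$ for each value of $d$, hence $O(n\lceil n/M\rceil)$ in total.

Serve pending states in any order until none is left. Using the two spare slots, each is reached in fewer than $2d$ calls. Lemma 1 gives correctness and the bound. ∎

## 4 Lower Bound

We now show that these algorithms cannot be improved by more than logarithmic factors on sparse tasks.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for all large $N$ and $1\le M\le cN/\log^2N$. There is a family of tasks, with at most two actions per state, $b=2$ and $n\le N$, on which every randomised $M$-state algorithm with success probability at least $2/3$ needs*
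$$\Omega\left(\min\left\{\frac{N^{3/2}}{\log^2N},\ \frac{N^2}{M\log^3N}\right\}\right)$$
*calls in the worst case. The tasks of the family in which $s_I$ is safe have $|\pi_{\text{min-safe}}|=\Theta(N)$.*

In these tasks, unsafety travels through a hidden sequence of stations. Each station releases a key, which opens one of $D$ candidates for the next station. To try a candidate, an algorithm must hold a state inside it or walk down a long corridor. It cannot try candidates in advance, because there are too many possible keys.

### 4.1 The Tasks

Let $\ell=4\lceil\log N\rceil$. Let $D$ be the largest even integer with
$$D\le\min\{\sqrt N/(6\ell),\ N/(10^4M\ell^2)\}.$$
For small enough $c$ and large $N$, we have $D\ge2$. Put $G=\lfloor N/(18D^2\ell^2)\rfloor\ge2$ and $L=GD/2$. Then
$$L\ \ge\ \frac{N}{72D\ell^2}\ \ge\ 128M.\tag{1}$$

There are $G$ groups, indexed modulo $G$, each with $D$ **stations**. They are built from the following parts.

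- A station $j$ consists of $2\ell$ **wires** $(j,k,\beta)$, for $1\le k\le\ell$ and $\beta\in\{0,1\}$.
- A wire starts with a **corridor**, a path of $D\ell$ states with one deterministic action each. The first state is the wire's **flag**. In group $g$, the corridor leads to the wire's own panel, which reads group $g-1$.
- A **panel** reading a group is a binary tree with $D-1$ inner states. Each has one action, whose outcomes are its two children. The tree ends in the roots of $D$ locks of its own, one reading each station of that group.
- A **lock** reading station $j$ has a **node** $q_x$ for each bit string $x$ of length at most $\ell$. The empty string gives its root. If $|x|=k-1<\ell$, then $q_x$ has one action, whose outcomes are two **guards** $g_{x0}$ and $g_{x1}$. The first action of $g_{x\beta}$ leads to the flag of $(j,k,\beta)$, and its second action leads to $q_{x\beta}$. If $|x|=\ell$, then $q_x$ is the **leaf** labelled $x$ and has only a self-loop.

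The initial state is the root of one further panel, the **exit**, which reads group 0.

All tasks of the family share these transitions and their fingerprints. They differ only in the fail states, which are determined by three independent, uniformly random choices:

- distinct stations $j_1,\dots,j_L$, with $j_t$ in group $t \bmod G$;
- keys $\kappa_1,\dots,\kappa_L\in\{0,1\}^\ell$;
- a bit $z$.

Thus half the stations of each group are chosen. Call the $\ell$ wires $(j_t,k,\kappa_t[k])$ the **key wires** of $j_t$. The set of fail states is $F_1\cup\dots\cup F_{L+1}$, where

- $F_1$ consists of the flags of the key wires of $j_1$;
- for $1\le t<L$, $F_{t+1}$ contains, from each key wire of $j_{t+1}$, the leaf labelled $\kappa_t$ in the lock reading $j_t$;
- $F_{L+1}$ contains the leaf labelled $\kappa_L$ in the exit's lock reading $j_L$ if $z=1$, and is empty otherwise.

**Lemma 4.** *The state $s_I$ is unsafe iff $z=1$. Moreover $n\le N$, and if $z=0$ then $N/144\le|\pi_{\text{min-safe}}|\le N$.*

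*Proof.* A policy that takes the second action at every guard never leaves the wire, or the exit, in which it starts. So the flags of all non-key wires are safe, and so is $s_I$ if $z=0$.

The key wires of $j_1$ have unsafe flags. Suppose the same holds for $j_t$, and consider a lock reading $j_t$ whose leaf $\kappa_t$ is a fail state. Going up from that leaf, each guard has two unsafe actions and each node has an unsafe outcome. So the lock's root is unsafe, and with it the panel's root and the corridor above it, if any. By induction, all key wires have unsafe flags, and $s_I$ is unsafe if $z=1$.

Of the two guards below a node, at most one points to an unsafe flag. So at most one has a relevant second action, and $\mathcal R$ contains at most $3\ell+1$ states of each lock. Hence
$$n\le(2\ell GD+1)\big(D\ell+D+D(3\ell+1)\big)\le18GD^2\ell^2\le N.$$

Let $z=0$. Taking first safe actions gives a safe policy within $\mathcal R$, so $\pi=\pi_{\text{min-safe}}$ has $|\pi|\le N<2^{\ell/2}$. Suppose $\pi$ reaches a panel reading group $g$. For each $j_t$ in that group, it then reaches a lock reading $j_t$. In this lock, guards pointing to unsafe flags must take their second action. So the number of nodes reached never decreases with depth. It doubles at depth $k$ if $\pi$ does not reach the flag of $(j_t,k,1-\kappa_t[k])$. Therefore $\pi$ reaches at least $\ell/2$ flags of $j_t$. It also reaches their corridors and their panels, which read group $g-1$. Starting at the exit and going round all groups gives $|\pi|\ge L\cdot(\ell/2)\cdot D\ell\ge N/144$. ∎

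### 4.2 The Cost of Searching

A call **tests** a leaf if it returns that leaf. Consider an interval of consecutive calls. A state other than $s_I$ is **imported** if it is the argument of a call in the interval without having been returned earlier in the interval. An $M$-state algorithm imports at most $M$ states in any interval, since it must hold them at the start.

**Lemma 5.** *An interval that imports at most $M$ states and tests leaves in $K$ different stations contains at least $(K-M)D\ell$ calls.*

*Proof.* At least $K-M$ of these stations contain no imported state. In such a station, every argument of a call was returned earlier in the interval. Every state of a wire, except its flag, has exactly one predecessor other than itself. Start at a tested leaf, and repeatedly pass to the argument of the first call that returned the current state, until the flag is reached. This shows that all $D\ell$ states of that wire's corridor were arguments of calls. ∎

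*Proof of Theorem 6.* Let $T=LD^2\ell/256$. By (1), $T=\Omega(ND/\ell)$, which is the claimed bound. Also $T\le N^2$ and $L\le N$. Suppose an algorithm always makes fewer than $T$ calls and succeeds with probability at least $2/3$. By averaging, we can fix its random bits so that it succeeds with probability at least $2/3$ on the random task.

**An idealised run.** For $t<L$, let $H_t$ consist of the $2\ell$ leaves labelled $\kappa_t$ in those locks of $j_{t+1}$ that read $j_t$. Let $H_L$ consist of the leaf labelled $\kappa_L$ in the exit's lock reading $j_L$. Then $F_{t+1}\subseteq H_t$.

We run the algorithm in rounds, starting with round 1 and again allowing fewer than $T$ calls. In round $t$, the generator reports only $F_1\cup\dots\cup F_t$ as fail states. Round $t\le L$ ends with its first call that tests a leaf of $H_t$. That call is answered as in round $t+1$. By construction:

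1. The calls made in rounds $1,\dots,t$ are determined by $j_1,\dots,j_{t+1}$ and $\kappa_1,\dots,\kappa_t$, for $t<L$.
2. Given $j_1,\dots,j_t$ and $\kappa_1,\dots,\kappa_t$, the run before round $t$ is fixed, and the calls of round $t$ follow a fixed sequence until the round ends.
3. Nothing depends on $z$ before the answer to the call that ends round $L$.

**The real run usually agrees.** An idealised answer is wrong only if, for some $t$, a call in a round before $t$ tests a leaf of $F_{t+1}$. Such a leaf is labelled $\kappa_t$. By fact 1, the calls in those rounds are independent of $\kappa_t$. Each tests at most one leaf. So the real and idealised runs differ with probability at most $LT2^{-\ell}\le1/N$.

**Most rounds try many stations.** Call a round $t<L$ *lucky* if it ends after testing leaves in at most $D/64$ stations of group $t+1$. Condition as in fact 2. Then $j_{t+1}$ is uniform over at least $D/2$ stations. In a lucky round, it is among the first $\lfloor D/64\rfloor$ stations of its group in which the fixed sequence tests a leaf. So the round is lucky with probability at most $1/32$. By Markov's inequality, more than $L/4$ rounds are lucky with probability at most $1/8$.

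**Counting calls.** Suppose that the two runs agree, that at most $L/4$ rounds are lucky, and that round $L$ ends. Then at least $L/2$ of the rounds $1,\dots,L-1$ are not lucky. Split these $L-1$ rounds into $D/2$ intervals of at most $G$ consecutive rounds. Let $K_i$ be the number of stations in which interval $i$ tests leaves. The rounds of one interval concern different groups, so $\sum_iK_i\ge LD/128$. By Lemma 5 and (1), the number of calls is at least
$$\Big(\frac{LD}{128}-\frac{MD}{2}\Big)D\ell\ \ge\ \frac{LD^2\ell}{256}=T,$$
a contradiction.

Thus, outside an event of probability at most $1/8+1/N$, the runs agree and round $L$ does not end. By fact 3 and Lemma 4, the probability that the idealised run answers correctly without ending round $L$ is at most $1/2$. The success probability is therefore at most $5/8+1/N<2/3$, contrary to assumption. Lemma 4 gives the remaining claims. ∎

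**Corollary 2.** *Every randomised depth-first algorithm with success probability at least $2/3$ needs $\Omega(n^{3/2}/\log^2n)$ calls in the worst case, even with at most two actions per state and $b=2$.*

*Proof.* We may assume it makes at most $N^2$ calls on such tasks with $n\le N$. Apply Lemma 3 with $B=\lceil N^{1/4}\rceil$. This gives an $O(N^{1/4})$-state algorithm with only a constant factor more calls, to which Theorem 6 applies. ∎

**Corollary 3.** *There is a constant $c'$ such that, for $c'\log n\le M\le n$, the optimal worst-case runtime of $M$-state algorithms on sparse tasks is $\min\{n^{3/2},n^2/M\}$ up to a factor polylogarithmic in $n$.*

*Proof.* The upper bounds are Corollary 1 and Theorem 5. For $M\le cn/\log^2n$, the lower bound is Theorem 6. For larger $M$, a bound of $\Omega(n)$ suffices. It is forced by a path whose last state may or may not be a fail state. ∎

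## 5 Conclusion

On sparse tasks with a black-box generator, deciding safety depth-first takes time $n^{3/2}$ up to logarithmic factors. The quadratic worst case of iPI can be avoided without losing its best case, but no depth-first algorithm is linear. Near-linear time requires storing a near-linear number of states.

A factor of $\log^3n$ remains between the depth-first bounds. The upper bounds refer to the search region, so lookPI can be slower than iPI on tasks where iPI skips much of that region. Also, lookPI keeps $O(bm)$ words of bookkeeping, so it saves memory over Liu and Smolka's algorithm only when states are much larger than fingerprints. We have not evaluated it experimentally.

## Appendix A: Does Encoding the States Help?

An algorithm might keep parts of states, or combinations of several states, instead of whole ones. This does not evade the lower bound. The argument is of the kind used to reduce memory bounds to pebbling in the random-oracle model (Dziembowski, Kazana, and Wichs 2011).

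Let states be named by $w$-bit strings, with a fixed name for $s_I$. The generator accepts any string, and reports an error if it names no state. The algorithm is arbitrary, except that it keeps only $\sigma$ bits between calls.

**Theorem 7.** *Let $w\ge16\log N$, and suppose $M=\lceil2\sigma/w\rceil+1$ satisfies the condition of Theorem 6. Then the bound of that theorem holds for every such algorithm that succeeds with probability at least $2/3$ under every naming.*

*Proof.* Give the states other than $s_I$ uniformly random distinct names, independently of the fail states. The proof of Theorem 6 uses the restriction on stored states only to bound imports in the real run. Its other steps hold for each fixed naming. So it suffices to show that, with probability at least $1-1/N$, no interval imports more than $M$ states. The success probability is then at most $5/8+2/N<2/3$.

Fix the random bits, the fail states, a starting time and a memory content. Run the algorithm from there for fewer than $T$ calls, revealing the naming as it is used. Each import requires a previously unseen string to name a state. Given the past, this has probability at most $|S|/(2^w-2T-1)\le2|S|2^{-w}$.

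The construction has $|S|\le N2^\ell\le16N^5$, so $2T|S|\le32N^7\le2^{w/2}$. The probability of more than $M$ imports is therefore at most
$$(2T|S|2^{-w})^{M+1}\le2^{-w(M+1)/2}\le2^{-\sigma-w}.$$
A union bound over at most $N^2$ starting times and $2^\sigma$ memory contents gives $N^22^{-w}\le1/N$. ∎
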